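# An Adaptive Observer for Affine Systems with One Random Probe in Place of the Regressor Filter

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Adaptive observers for affine systems with $n$ states and $p\ge2$ parameters usually integrate an $n\times p$ regressor filter. We replace this filter by one randomly restarted vector and obtain an observer of order $2n+p(p+3)/2-1$. We assume an exogenous input, an exponentially stabilizing output injection, and known bounds on the system. Under square-integrable disturbances, the estimates converge almost surely whenever the regressor has infinite energy in every direction. This condition is necessary for every estimator that tolerates such disturbances, and it is strictly weaker than the determinant condition of dynamic regressor extension and mixing. Without disturbances, persistent excitation of any unknown level gives exponential convergence. On one system of the class, every deterministic observer that depends continuously on its data and has the same asymptotic guarantee needs at least $np$ states.**

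***Index Terms*—Adaptive observers, affine systems, excitation, observer order, randomized algorithms.**

## I. INTRODUCTION

In 2002, Zhang gave an adaptive observer for time-varying multivariable systems [1], in which an $n\times p$ filter generates the regressor. Tavan [2] combined such a filter with Kreisselmeier's extension [3] and with dynamic regressor extension and mixing (DREM) [4]. The resulting observer has no transition matrix and has order $np+n+p(p+5)/2$. With an exponentially stabilizing output injection, its parameter error vanishes if the determinant of the extended regressor is not integrable. The observers in [5] and [6] need only excitation on a finite interval when disturbances are absent, but they integrate a fundamental matrix or a Riccati equation. With the filter in place, least squares converges despite square-integrable disturbances as soon as the regressor Gramian diverges, which is the classical condition of [7]. Applied to joint state and parameter estimation, all these designs carry at least $np$ states.

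The same filter appears in the training of recurrent networks, where random rank-one substitutes for it were introduced in [8] and [9]. Their convergence was proved in [10] for nonlinear models, but only locally, with decreasing gains, and with a positive definite time-averaged Hessian. The last requirement is akin to persistency of excitation (PE).

In this note, the results of [2] for exponentially stabilizing injections are improved in both excitation and order. Proposition 2, the main result, replaces the determinant condition by the weakest condition compatible with square-integrable disturbances, and removes the term $np$ from the order. In exchange, convergence holds with probability one, the input must be exogenous, and bounds on the system must be known. Proposition 4 shows that no deterministic observer depending continuously on its data can remove the term $np$ under this condition.

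Several ingredients are borrowed. Random probing of the sensitivity comes from [8] and [9], and reweighted random truncation from [11]. Learning a metric from random directions appears in [12] and [13], and trace normalization in [14]. What we add is a gate that ties the acceptance of a sample to the age of the probe, together with a proof that this gate loses no divergent excitation.

*Notation*: $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\|\cdot\|_2$ the $\mathcal L_2$ norm. We write $(r)_+=\max(r,0)$, and $\iota_i$ is the $i$-th unit vector. Matrix square roots are positive definite. The letter $c$ denotes positive constants that may change from line to line, and "a.s." means almost surely.

## II. PROBLEM STATEMENT

Consider the system of [2] with disturbances added,

$$\dot x=\mathcal A(u,y)x+\Omega(u,y)\theta+b(u,y)+\omega, \tag{1}$$
$$y=\mathcal C(u)x+\Psi(u)\theta+\nu. \tag{2}$$

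Here $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $\theta\in\mathbb R^p$ is an unknown constant, with $p\ge2$. For an output injection $\Gamma(u,y)$, put $\Lambda=\mathcal A-\Gamma\mathcal C$ and $B=\Omega-\Gamma\Psi$.

We fix a trajectory defined for all $t\ge0$. Along it, all signals are Borel functions of time, and $\Lambda$, $B$ and $\Gamma y+b$ are locally integrable. The input is *exogenous*, meaning that the trajectory does not depend on the random numbers used by the observer. The disturbances are *admissible* if $\nu\in\mathcal L_2$ and $\omega-\Gamma\nu\in\mathcal L_2$. For bounded $\Gamma$, this says that $\nu,\omega\in\mathcal L_2$.

The filter and regressor of [1] and [2] are

$$\dot\Upsilon=\Lambda\Upsilon+B,\quad \Upsilon(0)=0,\qquad \Xi=\mathcal C\Upsilon+\Psi. \tag{3}$$

They are used here only in the analysis. The $i$-th row of $\Xi$ is denoted by $\xi_i^\top$. We consider the excitation condition

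$$\Xi\vartheta\notin\mathcal L_2\quad\text{for every }\vartheta\in\mathbb R^p\setminus\{0\}, \tag{4}$$

and the stronger PE condition that, for some $L,\ell>0$,

$$\int_t^{t+L}\Xi^\top\Xi\,ds\ge\ell I\quad\text{for all }t\ge0. \tag{5}$$

The goal is to drive $\bar x=x-\hat x$ and $\bar\theta=\theta-\hat\theta$ to zero under (4), without computing $\Upsilon$.

## III. DESIGN PROCEDURE

The following assumptions are the exponential stability and boundedness hypotheses of [2], now with known constants.

*Assumption 1* The transition matrix of $\Lambda$ satisfies $\|\phi(t,s)\|\le Ke^{-\alpha(t-s)}$ for $t\ge s\ge0$, with known $K\ge1$ and $\alpha>0$.

*Assumption 2* The signals $\mathcal C$, $\Psi$ and $\Upsilon$ have known bounds.

Multiplying the output by a constant and $\Gamma$ by its reciprocal leaves $\Lambda$, $B$ and $\Upsilon$ unchanged. We may therefore suppose that, for some $M>0$,

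$$\|\Upsilon\|\le M,\qquad M\|\mathcal C\|+\|\Psi\|\le\tfrac12. \tag{6}$$

Let $\sigma_k$, $i_k$, $d_k$, $k\ge0$, be mutually independent and uniform on $(0,1)$, on $\{1,\dots,m\}$, and on the unit sphere of $\mathbb R^p$, respectively. The sampling times are

$$t_0=0,\qquad t_{k+1}=t_k+T-\beta^{-1}\ln\sigma_k,\qquad \beta=\alpha/2, \tag{7}$$

where the dwell time $T$ satisfies

$$\varepsilon:=Ke^{-\alpha T}\le\frac1{4p}. \tag{8}$$

On $[t_k,t_{k+1})$ the estimate is held at $\hat\theta(t)=\hat\theta_k$, and the observer integrates

$$\dot{\hat x}=\Lambda\hat x+B\hat\theta_k+\Gamma y+b, \tag{9}$$
$$\dot w=\Lambda w+Bv_k,\qquad w(t_k)=0. \tag{10}$$

The estimate $\hat x$ is continuous. The vector $w\in\mathbb R^n$ is the *probe*, and its direction $v_k\in\mathbb R^p$ is specified below. Nothing is injected into the plant. At $t_{k+1}$, before $w$ is reset, the observer reads two scalars:

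$$s_k=\iota_{i_k}^\top(\mathcal Cw+\Psi v_k),\qquad e_k=\iota_{i_k}^\top(y-\mathcal C\hat x-\Psi\hat\theta_k). \tag{11}$$

We first derive an error model that holds for any update law. Let $\dot x_\nu=\Lambda x_\nu+\omega-\Gamma\nu$ with $x_\nu(0)=0$. For admissible disturbances, Assumption 1 gives $x_\nu\to0$ and $\nu^\circ:=\nu+\mathcal Cx_\nu\in\mathcal L_2$. Define $\bar z$ by

$$\bar x=\Upsilon\bar\theta+\bar z+x_\nu. \tag{12}$$

Then $\dot{\bar z}=\Lambda\bar z$ between samples, and $\bar z$ jumps by $\Upsilon(t_{k+1})(\hat\theta_{k+1}-\hat\theta_k)$ at $t_{k+1}$.

Put $Z_k=|\bar z(t_k)|^2/M^2$ and $\nu_k=\iota_{i_k}^\top\nu^\circ(t_{k+1})$. Let $h_k^\top$ be row $i_k$ of $\Xi(t_{k+1})-\mathcal C(t_{k+1})\phi(t_{k+1},t_k)\Upsilon(t_k)$. Variation of constants gives

$$s_k=h_k^\top v_k,\qquad e_k=h_k^\top\bar\theta_k+f_k, \tag{13}$$

where

$$f_k=\iota_{i_k}^\top\mathcal C(t_{k+1})\phi(t_{k+1},t_k)\big(\Upsilon(t_k)\bar\theta_k+\bar z(t_k)\big)+\nu_k.$$

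Since $\|\phi(t_{k+1},t_k)\|\le\varepsilon\sigma_k^2$, it follows from (6) that

$$|h_k-\xi_{i_k}(t_{k+1})|\le\tfrac12\varepsilon\sigma_k^2,\qquad |h_k|\le1, \tag{14}$$
$$f_k^2\le\varepsilon^2\sigma_k^4(|\bar\theta_k|^2+Z_k)+2\nu_k^2, \tag{15}$$
$$Z_{k+1}\le\tfrac12Z_k+2|\hat\theta_{k+1}-\hat\theta_k|^2. \tag{16}$$

Let $\mathcal F_k$ be generated by the draws with index less than $k$, and let $\mathcal G_k$ be generated by $\mathcal F_k$, $\sigma_k$ and $i_k$. Then $h_k$ and $f_k$ are $\mathcal G_k$-measurable, while $d_k$ is independent of $\mathcal G_k$.

Finally, set $\sigma_k(t)=e^{-\beta(t-t_k-T)}$, so that $\sigma_k(t_{k+1})=\sigma_k$. For a $\mathcal G_k$-measurable quantity $F\ge0$, write $F(i,t)$ for its value when $(i_k,t_{k+1})=(i,t)$. By (7),

$$\mathbb E[F\mid\mathcal F_k]=\frac\beta m\sum_{i=1}^m\int_{t_k+T}^\infty\sigma_k(t)F(i,t)\,dt. \tag{17}$$

A gradient law now gives an observer of order $2n+p$ when the PE level is known.

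*Proposition 1* Let Assumptions 1 and 2 and condition (5) hold, with $\omega=\nu=0$. Consider (7)–(11) with

$$v_k=d_k,\qquad \hat\theta_{k+1}=\hat\theta_k+s_ke_kd_k. \tag{18}$$

Suppose that $\varepsilon^2\le\ell_0/16$, where $\ell_0=\beta\ell e^{-\beta L}/m$. Then there are $c,\lambda>0$, independent of the initial errors, such that

$$\mathbb E\sup_{t\ge0}e^{\lambda t}\big(|\bar x(t)|^2+|\bar\theta(t)|^2\big)\le c\big(|\bar x(0)|^2+|\bar\theta(0)|^2\big). \tag{19}$$

*Proof 1* From $\mathbb E\,d_kd_k^\top=I/p$, (13) and $|h_k|\le1$, we get

$$\mathbb E[|\bar\theta_{k+1}|^2\mid\mathcal G_k]\le|\bar\theta_k|^2+\tfrac1p\big(f_k^2-(h_k^\top\bar\theta_k)^2\big).$$

Let $W_k=|\bar\theta_k|^2+Z_k/8$. Adding (16) yields

$$\mathbb E[W_{k+1}\mid\mathcal G_k]\le W_k-\tfrac1{2p}(h_k^\top\bar\theta_k)^2-\tfrac1{16}Z_k+\tfrac3{2p}f_k^2.$$

By (5), (14) and (17), $\mathbb E[(h_k^\top\bar\theta_k)^2\mid\mathcal F_k]\ge(\ell_0/2-\varepsilon^2)|\bar\theta_k|^2$. With (15), the expected decrease of $W_k$ given $\mathcal F_k$ is therefore at least $\ell_0|\bar\theta_k|^2/(8p)+Z_k/32$. Hence, for a constant $q_*\in(0,1)$,

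$$\mathbb E[W_{k+1}\mid\mathcal F_k]\le(1-q_*)W_k,\qquad \mathbb E[W_{k+1}\mid\mathcal G_k]\le2W_k. \tag{20}$$

Choose $\lambda>0$ with $\mathbb E\,e^{\lambda(t_{k+1}-t_k)}\le1+q_*/4$. Then (20) gives

$$\mathbb E[e^{\lambda t_{k+1}}W_{k+1}\mid\mathcal F_k]\le(1-q_*/2)e^{\lambda t_k}W_k.$$

By (12), the supremum in (19) is at most $c\sum_ke^{\lambda t_{k+1}}W_k$. The expectation of this sum is at most $cW_0$. □

*Remark 1* Restarting the probe perturbs the regressor by a term of order $\varepsilon$, and Proposition 1 asks the excitation to dominate this term. Under (4) there is no positive excitation level against which $\varepsilon$ could be chosen.

## IV. REDESIGN PROCEDURE

We make two changes. A small sample is accepted only if the probe is old enough to have resolved it. In addition, a matrix $S_k>0$ of unit trace turns the probe toward poorly explored directions. Starting from $S_0=I/p$, set

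$$v_k=S_kd_k,\qquad \chi_k=\Big(1-\frac{\sigma_k}{|s_k|}\Big)_+,\qquad a_k=\gamma\chi_k|s_k|, \tag{21}$$
$$\hat\theta_{k+1}=\hat\theta_k+\gamma\chi_k\operatorname{sgn}(s_k)\,e_kv_k, \tag{22}$$
$$S_{k+1}=\frac{\Sigma_k}{\operatorname{tr}\Sigma_k},\qquad \Sigma_k=\Big(S_k^2-\frac{a_k}{1+a_k}v_kv_k^\top\Big)^{1/2}, \tag{23}$$

with $\chi_k=0$ if $s_k=0$. The state $(\hat x,w,\hat\theta,S)$ has dimension $2n+p(p+3)/2-1$. Holding the current draw and a timer takes $p+3$ further numbers.

*Proposition 2* Consider the system (1)–(2) with an exogenous input and admissible disturbances, under Assumptions 1 and 2. Apply the observer (7)–(11), (21)–(23) with $0<\gamma\le1/(60p(p+1))$ and any $\hat x(0)$ and $\hat\theta_0$.

(i) Without any excitation, $\bar x$ and $\bar\theta$ are a.s. bounded, and

$$\sup_k\mathbb E|\bar\theta_k|^2\le p^2|\bar\theta_0|^2+\frac{|\bar x(0)|^2}{M^2}+\frac{24\gamma\beta}{m}\|\nu^\circ\|_2^2.$$

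(ii) Under (4), $\bar x(t)\to0$ and $\bar\theta(t)\to0$ a.s.

(iii) Under (5), with any $L,\ell>0$ and with $\omega=\nu=0$, the exponential bound (19) holds for some $c,\lambda>0$.

*Proof 2* Put $U_k=|S_k^{-1}\bar\theta_k|^2$ and, in this proof, $W_k=U_k+Z_k$. Since $\|S_k\|\le1$, we have $U_k\ge|\bar\theta_k|^2$.

*Step 1: one update.* We condition on $\mathcal G_k$, drop the index $k$, and mark updated quantities by $+$. Let $\mu=|Sh|\le1$.

Suppose first that $\sigma<\mu$. Put $g=Sh/\mu$ and $\zeta=g^\top d$, so that $s=\mu\zeta$. Also put $\hat a=\gamma\chi\mu$ and $\bar a=\mathbb Ea$, so that $a=\hat a|\zeta|$. Invariance under the orthogonal maps that fix $g$ gives

$$\mathbb E[\hat a\operatorname{sgn}(\zeta)d]=\bar ag,\qquad \mathbb E[a\,dd^\top]=\lambda_0I+\lambda_1gg^\top, \tag{24}$$

where $\lambda_0\ge0$, $p\lambda_0+\lambda_1=\bar a$ and $\lambda_0+\lambda_1=\mathbb E[a\zeta^2]$.

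On the sphere, $\mathbb E|\zeta|\ge\mathbb E\zeta^2=1/p$ and $\mathbb E|\zeta|^3=\frac2{p+1}\mathbb E|\zeta|$. Since $\chi$ is nondecreasing in $|\zeta|$, Chebyshev's association inequality gives

$$\mathbb E[\chi|\zeta|]\ge\tfrac1p\mathbb E\chi,\qquad \mathbb E[a\zeta^2]\ge\tfrac2{p+1}\bar a.$$

Thus $\bar a/(p+1)\le\lambda_1\le\bar a$, $\lambda_0\le\bar a$, and $\mathbb E\hat a^2\le p\gamma\mu\bar a$. Moreover, $g^\top Sg\ge1/(g^\top S^{-1}g)\ge\mu/|h|\ge\mu$. The quantity $q:=\lambda_1g^\top Sg$ therefore satisfies

$$\frac{\bar a\mu}{p+1}\le\lambda_1\mu\le q\le\bar a\le\gamma\mu,\qquad \mathbb E\hat a^2\le\frac q{60}. \tag{25}$$

Next let $\tau=\operatorname{tr}\Sigma$ and $\varpi=d^\top Sd\in(0,1]$, and note that $\Sigma^2=S(I+a\,dd^\top)^{-1}S$. By the Cauchy–Schwarz inequality,

$$\tau^2\le\operatorname{tr}S\cdot\operatorname{tr}(S^{-1}\Sigma^2)=1-\frac{a\varpi}{1+a}\le1.$$

Also, $\tau$ is the sum of the singular values of $S(I+a\,dd^\top)^{-1/2}$. It is thus at least the trace of that matrix, which is at least $1-a\varpi/2$. Hence

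$$1-a\varpi\le\tau^2\le1-a\varpi+a^2. \tag{26}$$

Write $\eta=S^{-1}\bar\theta$, $f'=f/\mu$, $J=U+f'^2$ and $\delta=\hat a\operatorname{sgn}(\zeta)(g^\top\eta+f')$. Then $\bar\theta^+=S(\eta-\delta d)$ and $\delta^2\le2\hat a^2J$. We have $U^+=\tau^2Y$, where

$$Y=|\eta-\delta d|^2+a(d^\top\eta-\delta)^2.$$

Expanding and using $a\le\hat a\le1/360$ gives $U-3\hat aJ\le Y\le2J$ and

$$Y\le U-2\delta\,d^\top\eta+a(d^\top\eta)^2+5\hat a^2J.$$

By (26), $U^+\le Y-a\varpi U+5\hat a^2J$. By (16), $Z^+\le Z/2+4\hat a^2J$. Consequently,

$$W^+\le W-\tfrac12Z-2\delta\,d^\top\eta+a(d^\top\eta)^2-a\varpi U+14\hat a^2J.$$

Take expectations using (24). The terms in $\lambda_0$ cancel because $\operatorname{tr}S=1$, so the three middle terms have expectation

$$-2\bar a(g^\top\eta)(g^\top\eta+f')+\lambda_1(g^\top\eta)^2-qU\le\bar af'^2-qU.$$

With (25), this gives

$$\mathbb EW^+\le W-\tfrac34qU-\tfrac12Z+\tfrac54\bar af'^2.$$

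Since $\sigma<\mu\le1$, (15) and (25) imply $\bar af'^2\le(p+1)\varepsilon^2qW+2\gamma\nu_k^2/\mu$. By (8), $(p+1)\varepsilon^2\le1/5$. We arrive at

$$\mathbb E[W_{k+1}\mid\mathcal G_k]\le\Big(1-\frac{q_k}2\Big)W_k+3\gamma\,\mathbf 1_{\{\sigma_k<\mu_k\}}\frac{\nu_k^2}{\mu_k}. \tag{27}$$

If instead $\sigma\ge\mu$, then $\chi=0$, and neither $\hat\theta$ nor $S$ changes. In that case we set $q=\lambda_0=\lambda_1=0$ and read the last term of (27) as zero. Then (27) still holds.

*Step 2: the disturbance.* For $(i,t)$ with $\xi_i(t)\ne0$, define the $\mathcal F_k$-measurable ratio

$$r_k=r_k(i,t)=\frac{\sigma_k(t)}{|S_k\xi_i(t)|}.$$

We have $\sigma_{k+1}(t)/\sigma_k(t)=e^{\beta T}/\sigma_k$, and $e^{\beta T}\ge\sqrt8$ by (8). By Step 1, $S_k^2/(1+\gamma)\le S_{k+1}^2\le S_k^2/(1-\gamma)$. Therefore

$$2\le\frac{r_{k+1}}{r_k}\le\frac{2e^{\beta T}}{\sigma_k}. \tag{28}$$

For $t>t_k+T$, (14) gives

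$$\big|\mu_k(i,t)-|S_k\xi_i(t)|\big|\le\sigma_k(t)/16. \tag{29}$$

If $\sigma_k(t)<\mu_k(i,t)$, then (29) implies $\xi_i(t)\ne0$, $r_k\le2$ and $\sigma_k(t)/\mu_k(i,t)\le2r_k$. By (28), the sum of $\sigma_k(t)/\mu_k(i,t)$ over all such $k$ is at most $8$. Hence (17) yields

$$\sum_k\mathbb E\Big[\mathbf 1_{\{\sigma_k<\mu_k\}}\frac{\nu_k^2}{\mu_k}\,\Big|\,\mathcal F_k\Big]\le\frac{8\beta}m\|\nu^\circ\|_2^2.$$

Together with (27), this proves the moment bound in (i).

We now use the Robbins–Siegmund theorem [15]. It states that if $X_k,A_k,B_k\ge0$ are adapted and $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k+A_k-B_k$, then, a.s. on $\{\sum A_k<\infty\}$, $X_k$ has a finite limit and $\sum B_k<\infty$.

Let $\bar q_k=\mathbb E[q_k\mid\mathcal F_k]$. The theorem shows that a.s. $W_k$ converges and $\sum\bar q_kW_k<\infty$. By (12), this completes (i). It also reduces (ii) to showing that, under (4), the event

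$$\mathcal N=\Big\{\sum_k\bar q_k<\infty\Big\}$$

has probability zero.

*Step 3: on $\mathcal N$, some direction receives finite information.* Define $\pi_0=1$ and $\pi_{k+1}=\pi_k(1+X_k)$, where $X_k=\tau_k^2(1+\lambda_{0,k})-1$. We have $|X_k|\le a_k+\lambda_{0,k}$ and, from (24) and (25),

$$\mathbb E[a_k\varpi_k\mid\mathcal G_k]=\lambda_{0,k}+q_k,\qquad \lambda_{0,k}^2\le\mathbb E[a_k^2\mid\mathcal G_k]\le q_k.$$

With (26), these give $|\mathbb E[X_k\mid\mathcal F_k]|+\mathbb E[X_k^2\mid\mathcal F_k]\le c\bar q_k$. A martingale converges a.s. where the sum of its conditional variances is finite. Thus $\sum X_k$ converges a.s. on $\mathcal N$, and so does $\sum X_k^2$ by [15]. It follows that $\pi_k$ has a finite positive limit a.s. on $\mathcal N$.

Put $H_k=S_k^{-2}/\pi_k$. Then

$$H_{k+1}=H_k^{1/2}N_kH_k^{1/2},\qquad N_k=\frac{I+a_kd_kd_k^\top}{1+\lambda_{0,k}}.$$

By (24), $\mathbb E[H_{k+1}\mid\mathcal F_k]=H_k+\bar G_k/\pi_k$, where

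$$\bar G_k=\mathbb E[G_k\mid\mathcal F_k],\qquad G_k=\frac{\lambda_{1,k}\,h_kh_k^\top}{(1+\lambda_{0,k})\mu_k^2},$$

and $G_k=0$ if $\sigma_k\ge\mu_k$.

Let $R_0=H_0$ and $R_{k+1}=R_k+\bar G_k/\pi_k$. We compare $H_k$ with $R_k$ through

$$D(H,R)=\operatorname{tr}(R^{-1}H)-\ln\det(R^{-1}H)-p\ge0.$$

This is twice the relative entropy of the centered Gaussian laws with covariances $H$ and $R$. Adding independent noise cannot increase relative entropy, so $D(H+G,R+G)\le D(H,R)$ for $G\ge0$. Writing $D_k=D(H_k,R_k)$, we obtain

$$\begin{aligned}\mathbb E[D_{k+1}\mid\mathcal F_k]&\le D_k+\ln\det\mathbb E[N_k\mid\mathcal F_k]-\mathbb E[\ln\det N_k\mid\mathcal F_k]\\&\le D_k+\mathbb E[\operatorname{tr}(N_k-I)-\ln\det N_k\mid\mathcal F_k]\\&\le D_k+c\bar q_k.\end{aligned}$$

The last line uses $\|N_k-I\|\le a_k+\lambda_{0,k}$ and $r-\ln(1+r)\le r^2$ for $r\ge-1/2$.

By [15], $D_k$ is bounded a.s. on $\mathcal N$. There, $R_k$ is at most a random constant times $H_k$. Since $\|S_k\|\ge1/p$, the least eigenvalue of $H_k$ is at most $p^2/\pi_k$. So the least eigenvalue of $\sum_{j<k}\bar G_j$ stays bounded.

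The matrices $Q_k=(I+\sum_{j<k}\bar G_j)^{-1}$ therefore decrease to a limit $Q\ne0$, and $QQ_k^{-1}Q\le Q$. Normalizing the first nonzero column of $Q$ gives a measurable unit vector $\vartheta$ with

$$\sum_k\vartheta^\top\bar G_k\vartheta<\infty\quad\text{a.s. on }\mathcal N. \tag{30}$$

*Step 4: the weight that the gate gives to each instant.* Let $r_*=1/(4p)$ and

$$\Theta_i(t)=\sum_kr_k(i,t)\,\mathbf 1_{\{r_k(i,t)\le r_*\}},$$

with $\Theta_i(t)=0$ if $\xi_i(t)=0$.

Suppose that $r_k(i,t)\le r_*$, and evaluate all quantities at $(i,t)$. Then $\sigma<1$, so $t>t_k+T$. By (29), $\mu$ is within a factor of two of $|S_k\xi_i(t)|$, so $\sigma\le\mu/(2p)$. Consequently,

$$\bar a=\gamma\,\mathbb E(\mu|\zeta|-\sigma)_+\ge\gamma\Big(\frac\mu p-\sigma\Big)\ge\frac{\gamma\mu}{2p},\qquad \frac{\sigma\lambda_1}{\mu^2}\ge\frac{\gamma r_k}{4p(p+1)}.$$

For every unit vector $\vartheta$, (14) and (25) also give

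$$\frac{\lambda_1}{\mu^2}(\xi_i^\top\vartheta)^2\le\frac{\lambda_1}{\mu^2}\big(2(h^\top\vartheta)^2+\sigma^4\big)\le4\vartheta^\top G\vartheta+q.$$

Multiply by $\sigma$, integrate as in (17), and sum over $k$. The resulting inequality holds pathwise for all unit vectors at once, so it applies to the vector in (30):

$$\mathcal I:=\sum_i\int_0^\infty\Theta_i(t)\big(\xi_i(t)^\top\vartheta\big)^2dt\le c\sum_k\big(\vartheta^\top\bar G_k\vartheta+\bar q_k\big)<\infty \tag{31}$$

a.s. on $\mathcal N$.

Call $(i,t)$ *regular* if $|\xi_i(t)|\ge4p^2e^{-\beta(t-T)}$, that is, if $r_0\le r_*$. This property is deterministic. Let $(i,t)$ be regular and suppose that $\Theta_i(t)\le\varrho$. The last $k$ with $r_k\le r_*$ then has $r_k\le\varrho$ and $r_{k+1}>r_*$. By (28), this forces $\sigma_k<8pe^{\beta T}r_k$. Since $\sigma_k$ is uniform and independent of $r_k$,

$$\mathbb P\big(\Theta_i(t)\le\varrho\big)\le8pe^{\beta T}\,\mathbb E\sum_kr_k\mathbf 1_{\{r_k\le\varrho\}}\le16pe^{\beta T}\varrho. \tag{32}$$

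*Step 5: proof of (ii).* We adapt the argument of Jeulin's lemma [16] to a random direction. Suppose that $\mathbb P(\mathcal N)>0$. Choose a number $I_0$ such that $\mathcal N\cap\{\mathcal I\le I_0\}$ has positive probability. Then choose a subspace $\mathcal V$ of least dimension such that

$$\mathcal E=\mathcal N\cap\{\mathcal I\le I_0,\ \vartheta\in\mathcal V\}$$

has probability $p_0>0$. Clearly $\mathcal V\ne\{0\}$.

By minimality, $\mathbb P(\mathcal E,\ l^\top\vartheta=0)=0$ for every unit $l\in\mathcal V$. It follows that there is $c_1>0$ with

$$\mathbb P(\mathcal E,\ |l^\top\vartheta|\le c_1)\le p_0/3\quad\text{for all unit }l\in\mathcal V.$$

Indeed, otherwise a convergent sequence of counterexamples $l_j\to l$, with thresholds tending to zero, would give $\mathbb P(\mathcal E,\ l^\top\vartheta=0)\ge p_0/3$.

Choose $\varrho>0$ so that the right side of (32) is at most $p_0/3$, and let $\Pi$ be the orthogonal projection onto $\mathcal V$. For every regular $(i,t)$,

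$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Theta_i(t)(\xi_i(t)^\top\vartheta)^2\big]\ge\tfrac13p_0\varrho c_1^2\,|\Pi\xi_i(t)|^2.$$

Summed over $i$ and integrated over $t$, the left side is at most $I_0$. On the remaining pairs $(i,t)$, $|\xi_i(t)|$ is bounded by a decaying exponential. Hence $\Xi\Pi\in\mathcal L_2$, which contradicts (4). So $\mathbb P(\mathcal N)=0$ and $W_k\to0$ a.s. Claim (ii) follows from (12).

*Step 6: proof of (iii).* From (25), (29) and $\bar a\ge\gamma(\mu/p-\sigma)$,

$$q_k(i,t)\ge\frac\gamma{p+1}\Big(\frac{|S_k\xi_i(t)|^2}p-2\sigma_k(t)\Big).$$

This also holds when $\sigma\ge\mu$, since the right side is then nonpositive. Restrict the integral in (17) to $t-t_k-T\in[L',L'+L]$. Using $q_k\ge0$, (5) and $\operatorname{tr}S_k^2\ge1/p$, we get

$$\bar q_k\ge\frac{\beta\gamma e^{-\beta(L'+L)}}{m(p+1)}\Big(\frac\ell{p^2}-2mLe^{-\beta L'}\Big).$$

For large $L'$ the right side is a positive constant. Then (27) implies (20), and (19) follows as in Proof 1. □

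*Remark 2* The gains $T$ and $\gamma$ do not depend on the excitation. The observer inverts no matrix, and $S_k$ and $w$ remain bounded in the absence of excitation.

To compare with [2], recall that both observers there use an extension of the form

$$\dot\Upsilon_\rho=\Lambda\Upsilon_\rho+B-\rho P^{-1}\mathcal C^\top\Xi_\rho\Phi,\qquad \dot\Phi=-\kappa\Phi+\Xi_\rho^\top\Xi_\rho. \tag{33}$$

Here $\Xi_\rho=\mathcal C\Upsilon_\rho+\Psi$, $\kappa>0$, $\rho\ge0$ and $\Phi(0)\ge0$. For $\rho>0$, the hypotheses of [2] provide two further properties. The filter $\Upsilon_\rho$ is bounded, and $P(t)>0$ is a bounded matrix for which $V=\frac12z^\top Pz$ satisfies $\dot V\le-|\mathcal Cz|^2$ along $\dot z=\Lambda z$.

*Proposition 3* Let Assumptions 1 and 2 hold.

(i) Consider (33), with the two properties above if $\rho>0$. If $\sqrt{\det\Phi}\notin\mathcal L_2$, then (4) holds. If $\sqrt{\det\Phi}$ is PE, then (5) holds.

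(ii) If (4) fails, then two different parameters produce the same $(u,y)$ with admissible disturbances. No estimator, randomized or not, can converge to both.

*Proof 3* For (i), fix a unit vector $\vartheta$ and put $z=(\Upsilon_\rho-\Upsilon)\vartheta$ and $\varphi=\Phi\vartheta$. Then $\Xi_\rho\vartheta=\mathcal Cz+\Xi\vartheta$. If $\rho=0$, then $z$ decays exponentially. If $\rho>0$, the bounded function $V_0=\frac12z^\top Pz+\frac\rho2|\varphi|^2$ satisfies

$$\dot V_0\le-|\mathcal Cz|^2-\kappa\rho|\varphi|^2+\rho\varphi^\top\Xi_\rho^\top\Xi\vartheta\le-|\mathcal Cz|^2+c|\Xi\vartheta|^2.$$

In both cases $\int_{\mathcal J}|\Xi_\rho\vartheta|^2\le c(1+\int_{\mathcal J}|\Xi\vartheta|^2)$ on every bounded interval $\mathcal J$.

The matrix $\Phi\ge0$ is bounded, so $\det\Phi\le c\,\vartheta^\top\Phi\vartheta$. Integrating the equation for $\Phi$ now gives

$$\int_{\mathcal J}\det\Phi\le c\Big(1+\int_{\mathcal J}|\Xi\vartheta|^2\Big),$$

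with $c$ independent of $\mathcal J$ and $\vartheta$. Both implications follow by taking $\mathcal J$ long.

For (ii), let $\Xi\vartheta\in\mathcal L_2$ with $\vartheta\ne0$. By (3), the quadruple

$$(x+\Upsilon\vartheta,\ \ \theta+\vartheta,\ \ \omega-\Gamma\Xi\vartheta,\ \ \nu-\Xi\vartheta)$$

satisfies (1)–(2) with the same $(u,y)$, and its disturbances are admissible. □

*Remark 3* Condition (4) is strictly weaker than the determinant condition. For $\mathcal C=0$ and $\Psi=\frac12(1+t)^{-1/2}I$, condition (4) holds, while $\det\Phi=O(t^{-p})$ is integrable for all $\kappa$ and $\rho$. By Proposition 3(ii), the finite-interval conditions of [5] and [6] cannot replace (4) in the presence of admissible disturbances.

It remains to show that randomization is needed. Consider the single-output system

$$\dot x=-x+u_1\theta,\qquad y=u_2x+u_3\theta+\nu,\qquad x(0)=0. \tag{34}$$

The inputs $u_1\in\mathbb R^{n\times p}$, $u_2\in\mathbb R^{1\times n}$ and $u_3\in\mathbb R^{1\times p}$ are piecewise continuous, with entries in $[-1,1]$. Assumptions 1 and 2 hold with $\Gamma=0$.

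By a *deterministic observer of order $N$* we mean a system with a state $o(t)\in\mathbb R^N$, a fixed $o(0)$, and the following properties:

- The state $o(t)$ is determined by $s$, $t$, $o(s)$ and the restriction of $(u,y)$ to $(s,t]$.
- It depends continuously on that restriction in the supremum norm.
- The estimate $\hat\theta(t)$ is an arbitrary function of $(t,o(t),u(t),y(t))$.

This covers forward complete, locally Lipschitz, time-varying differential equations, also with continuous resets at prescribed times.

*Proposition 4* Suppose that a deterministic observer of order $N$ for (34) achieves $\hat\theta(t)\to\theta$ for every $\theta$, every $\nu\in\mathcal L_2$ and every input satisfying (4). Then $N\ge np$.

*Proof 4* Suppose that $N<np$. We use a classical fact: every continuous map from the cube $[-1,1]^{n\times p}$ to $\mathbb R^N$ is constant on some connected set that meets two opposite faces.

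To see this, cover the image by finitely many open sets of arbitrarily small diameter, with no point in more than $N+1$ of them. The components of their preimages form an open cover of the cube of multiplicity at most $np$. Lebesgue's covering theorem [17] states that a finite open cover of an $np$-cube with this multiplicity has a member meeting two opposite faces. Let the diameters tend to zero, and take a Hausdorff limit of the closures of these members.

We now build two experiments out of *rounds*, which are grouped into *stages*.

*A round.* Round $j$ starts at a time $t'$ from a given observer state, and has a parameter $\epsilon>0$. On $(t',t'+1]$, apply $u=(X,0,0)$ and $y=0$, where $X$ is a constant matrix in the cube. The state $o(t'+1)$ depends continuously on $X$. It is therefore constant on a connected set $\mathcal X$ containing matrices $X^\pm$ that take the values $\pm1$ in the same entry, say in row $i$. Put

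$$g_j=\tfrac12(X^+-X^-)^\top\iota_i,\qquad \psi=\tfrac12(X^++X^-)^\top\iota_i,$$

so that $1\le|g_j|\le\sqrt p$. On $(t'+1,t'+2]$, apply

$$u=\big(0,\ \iota_i^\top,\ -k(t)\psi^\top\big),\qquad y=\epsilon k(t),$$

where $k(t)=(1-e^{-1})e^{-(t-t'-1)}\in[\frac15,1]$. Finish the round with $u=0$ and $y=0$ for $j$ time units. From $t'+1$ onward, the observer state is the same for every $X\in\mathcal X$.

The regressor vanishes in the first and last parts of the round. Because of the pause that ended round $j-1$, in the middle part it equals

$$\Xi(t)=k(t)(X^\top\iota_i-\psi)^\top+O(e^{-j}).$$

For a given $\theta$, the function $X\mapsto(X^\top\iota_i-\psi)^\top\theta$ takes the values $\pm g_j^\top\theta$ at $X^\pm$. Call the round *good* for $\theta$ if $|g_j^\top\theta|\ge\epsilon$. Since $\mathcal X$ is connected, we can choose $X_j(\theta)\in\mathcal X$ at which this function equals $\epsilon$ if the round is good, and $0$ otherwise.

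*A stage.* Stage $l$ starts with a closed ball $\mathcal B_l$ of positive radius, where $0\notin\mathcal B_1$. Choose an integer $J_l$, and put $\epsilon=J_l^{-1/2}$. Take $J_l$ so large that every slab of width $4\epsilon$ covers at most a fraction $2^{-l}$ of $\mathcal B_l$, and run $J_l$ rounds with this $\epsilon$. By averaging over the ball, some interior point $\theta_l$ satisfies $|g_j^\top\theta_l|>2\epsilon$ in all but at most $2^{-l}J_l$ of these rounds.

Close the stage by applying $u=(0,0,\psi^\top)$ and $y=0$ for one time unit, for each $\psi$ in an orthonormal basis of $\theta_l^\perp$. Let $\mathcal B_{l+1}\subset\mathcal B_l$ be a ball centered at $\theta_l$, with positive radius at most $\min(2^{-l},\epsilon/\sqrt p)$.

*The two experiments.* Let $\theta^*\ne0$ be the common point of the balls. For $\theta=\pm\theta^*$, use $X_j(\theta)$ in round $j$ and define $\nu=y-\Xi\theta$. Since $x=\Upsilon\theta$, this is a trajectory of (34).

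In stage $l$, all but at most $2^{-l}J_l$ rounds are good for both signs. In the middle part of a round, $\nu=O(e^{-j})$ if the round is good, and $|\nu|\le\epsilon+O(e^{-j})$ otherwise. In the closing part of stage $l$, $|\nu|\le2^{-l}$. Elsewhere $\nu=0$. Hence $\nu\in\mathcal L_2$.

Each stage contributes at least $1/25$ to $\int y^2$, so $\Xi\theta^*\notin\mathcal L_2$. If $\vartheta\notin\mathbb R\theta^*$, the closing part of stage $l$ contributes $\operatorname{dist}(\vartheta,\mathbb R\theta_l)^2$ to $\int|\Xi\vartheta|^2$, and this quantity has a positive limit. Thus both experiments satisfy (4).

During every closing part, the two experiments have the same observer state, input and output, and hence the same estimate. This estimate cannot converge to both $\theta^*$ and $-\theta^*$. □

*Remark 4* The bound is tight up to $n+p(p+3)/2$, because regularized least squares built on the filter (3) has order $np+n+p(p+3)/2$. Earlier memory bounds for regression concern the accuracy reached on a finite data stream [18], or the exact reproduction of the least-squares estimate [19]. Proposition 4 assumes only asymptotic convergence, at any rate.

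*Remark 5* For fixed $p\ge3$ and large $n$, Proposition 2 beats the deterministic bound by a factor approaching $p/2$. For $n=1000$ and $p=20$, its order is $2229$, whereas the observer of [2] has order $21250$. Each fixed sequence of draws turns the proposed observer into a deterministic one. So whenever its order is below $np$, the exceptional null set in Proposition 2(ii) must depend on the trajectory.

## V. CONCLUSION

One randomly restarted probe can replace the regressor filter of an adaptive observer, provided that the input is exogenous, the output injection is exponentially stabilizing, and bounds on the system are known. The observer converges almost surely under the weakest excitation compatible with square-integrable disturbances, and exponentially under PE when disturbances are absent. Deterministic observers that depend continuously on their data need $np$ states for the same asymptotic guarantee. The analysis does not cover inputs computed from the estimates, or the part of [2] in which the output injection is only Lyapunov stabilizing.

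## REFERENCES

[1] Q. Zhang, "Adaptive observer for multiple-input-multiple-output (MIMO) linear time-varying systems," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[2] M. Tavan, "Dynamic regressor extension and mixing-based redesign of adaptive observer for affine systems," arXiv:2501.15471, 2025.

[3] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[4] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain, "Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors," *Automatica*, vol. 129, 2021.

[6] B. Yi, R. Ortega, O. Zarina, A. Bobtsov, and A. Pyrkin, "Two new algebraic observers for non-uniformly observable state-affine systems," arXiv:2612.43248.

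[7] T. L. Lai, H. Robbins, and C. Z. Wei, "Strong consistency of least squares estimates in multiple regression II," *J. Multivariate Anal.*, vol. 9, 1979.

[8] Y. Ollivier, C. Tallec, and G. Charpiat, "Training recurrent networks online without backtracking," arXiv:1507.07680, 2015.

[9] C. Tallec and Y. Ollivier, "Unbiased online recurrent optimization," in *Proc. ICLR*, 2018.

[10] P.-Y. Massé and Y. Ollivier, "Convergence of online adaptive and recurrent optimization algorithms," arXiv:2005.05645, 2020.

[11] C. Tallec and Y. Ollivier, "Unbiasing truncated backpropagation through time," arXiv:1705.08209, 2017.

[12] S. U. Stich, C. L. Müller, and B. Gärtner, "Variable metric random pursuit," arXiv:1210.5114, 2012.

[13] A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan, "Second order methods for bandit optimization and control," arXiv:2402.08929, 2024.

[14] R. Lozano-Leal and G. C. Goodwin, "A globally convergent adaptive pole placement algorithm without a persistency of excitation requirement," *IEEE Trans. Autom. Control*, vol. 30, 1985.

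[15] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*. Academic Press, 1971.

[16] T. Jeulin, "Sur la convergence absolue de certaines intégrales," in *Séminaire de Probabilités XVI*. Springer, 1982.

[17] W. Hurewicz and H. Wallman, *Dimension Theory*. Princeton Univ. Press, 1941.

[18] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," arXiv:1902.03498, 2019.

[19] R. Jenkinson Alvarez, "Prediction is not a sufficient memory state," arXiv:2610.13881, 2026.
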